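\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,float,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathcal C}
\newcommand{\Id}{\mathrm I}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Overlap}{\mathrm{Overlap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Channel-Group Capacity of the One-Third Overlap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

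\begin{document}
\maketitle

\begin{abstract}
This paper asks how many channel groups can pass the pairwise overlap test of Geometric and Spectral Alignment. In its closed form, the test accepts two groups when the norm of their shared block is at most one third of the smallest positive singular value of their exclusive blocks. We study the largest number $K$ of mutually accepted groups of rank at least $\rho n$ on $n$ columns.

This capacity has a sharp threshold and a phase of intermediate growth. It stays bounded as $n\to\infty$ exactly when $\rho>1/361$. For $1/684<\rho<4/1521$ it lies between $\exp\exp((\log n)^\beta)$ and $\exp(n^{1-\beta})$ for some $\beta>0$. For $\rho\le1/4200$ it is exponential.

The question is an operator-norm version of the Ruzsa--Szemer\'edi problem on induced matchings, where the corresponding count is at most linear. Our lower bound also gives more than quasi-polynomially many subspaces of proportional dimension whose block coherence is within a factor $1+\delta$ of the Welch bound.
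\end{abstract}

\tableofcontents

\section{Introduction}

Liu et al.\ \cite{gsa} describe an interface between two network layers by a Physical Alignment Matrix, and they certify its channel structure one pair of groups at a time. This paper studies how many groups such a certificate can hold. Groups of rank $r$ with disjoint supports number at most $n/r$ on $n$ columns. Any larger number means that the groups are linearly dependent, which is the situation called superposition \cite{elhage,engels,ivanitskiy}.

The data are a matrix, a partition of its rows into groups, and an active column set for each group. Two groups $i,j$ determine two exclusive blocks and one shared block. Their core margin $m_{i,j}$ is the least positive singular value of the exclusive blocks, and their overlap $o_{i,j}$ is the norm of the shared block. The one-third threshold of \cite{gsa} is $o_{i,j}<m_{i,j}/3$, and its physical alignment domain requires $o_{i,j}\le c\,m_{i,j}$ for a constant $c<1/3$. We write $K_c(n,\rho)$ for the largest number of groups of rank at least $\rho n$ that satisfy the latter inequality, and we allow every $c>0$.

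At $c=1/3$ the main implications are
\[
\begin{aligned}
\rho>\tfrac1{361}&\iff K_{1/3}(n,\rho)\text{ is bounded in }n,\\
\tfrac1{684}<\rho<\tfrac4{1521}&\implies \exp\bigl((\log n)^\beta\bigr)\le\log K_{1/3}(n,\rho)\le n^{1-\beta},\\
\rho\le\tfrac1{4200}&\implies \log K_{1/3}(n,\rho)=\Theta(n).
\end{aligned}
\]
The second line is the principal result, and both of its bounds need new arguments. Since $4/1521=1/380.25$, lowering the group rank by about five percent takes the capacity from a constant to more than any quasi-polynomial.

The closest combinatorial problem concerns graphs made of induced matchings of size $\rho n$. Fox, Huang and Sudakov \cite{fhs} determined the bounded number of matchings for $\rho>1/4$ and showed that it is $\Theta(\log n)$ at $\rho=1/4$. Below $1/4$, the construction of Fischer et al.\ \cite{fischer} gives $n^{\Omega(1/\log\log n)}$ matchings, and no graph has more than $O(n)$. Our first line adapts the Kneser example of \cite{fhs} and combines it with the Welch bound for subspaces \cite{ls,chs}. The second line shows that real weights change the answer below the threshold completely.

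The closest geometric problem is to pack $r$-dimensional subspaces of $\R^n$ with block coherence near the Welch value $\sqrt{r/n}$. The Kronecker constructions of Calderbank, Thompson and Xie \cite{ctx} have at most $(n/r)^2$ members, and their bound for random subspaces misses the Welch value by a constant factor. At $r=n/2$, Radon--Hurwitz codes have $O(\log n)$ members \cite{fickus}, and the Clifford construction used for overlapping qubits \cite{crsv} gives polynomially many with an arbitrarily small loss. We know of no earlier superpolynomial family of proportional dimension within a factor $1+\delta$ of the Welch value. Corollary~\ref{cor:packing} provides one.

\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{llX}
\toprule
\textbf{Object} & \textbf{Defined in} & \textbf{Meaning}\\
\midrule
Capacity $K_c(n,\rho)$ & Definition~\ref{def:capacity} & Number of groups that the pairwise test can accept together.\\
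Coherence $\mu=c^2/(2+c^2)$ & Equation~\eqref{eq:mu} & Largest cosine between accepted groups; $\mu=1/19$ at $c=1/3$.\\
Separated family & Definition~\ref{def:separated} & Subspaces with little energy on each other's supports.\\
Basis cover & Definition~\ref{def:cover} & A fixed finite frame from which large families are built.\\
\bottomrule
\end{tabularx}
\caption{Objects used to count channel groups.}
\end{table}

\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{XXl}
\toprule
\textbf{Hypothesis} & \textbf{Conclusion for $K=K_c(n,\rho)$} & \textbf{Result}\\
\midrule
$\rho>\mu^2$ & $K\le(1-\mu^2)/(\rho-\mu^2)$ & Theorem~\ref{thm:threshold}\\
$\rho\le\mu^2$ and $1/\mu$ is an integer & $K\to\infty$ & Theorem~\ref{thm:threshold}\\
$\sqrt\rho<1/q<\mu$ for a basis cover of redundancy $q$ & $\log K\ge\exp((\log n)^\beta)$ & Theorem~\ref{thm:lower}\\
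$\rho>\mu^2/(2-2\mu)$ & $\log K\le n^{1-\beta}$ & Theorem~\ref{thm:upper}\\
$\rho$ small in terms of $c$ & $\log K=\Theta(n)$ & Proposition~\ref{prop:exp}\\
\bottomrule
\end{tabularx}
\caption{Hypotheses and conclusions for a general overlap constant.}
\end{table}

\section{Pairwise input and subspace notation}

This section recalls the pairwise quantities of \cite{gsa} and translates them into statements about subspaces. No theorem of \cite{gsa} is needed. Vector norms are Euclidean, matrix norms are operator norms, logarithms are natural, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Pairwise blocks and margins \cite{gsa}]
Let $\widehat M$ be a real matrix with $n$ columns and disjoint row groups $\mathcal R_1,\dots,\mathcal R_K$. The active set $\C_i\subseteq[n]$ consists of a prescribed number of columns of largest energy on the rows $\mathcal R_i$. Let $D_i$ be the coordinate projection onto $\C_i$, and put $A_i=\widehat M[\mathcal R_i,:]D_i$. Up to zero columns, the exclusive and shared blocks are
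\[
\Core_{i\setminus j}=A_i(\Id-D_j),\qquad
\Overlap_{i\cap j}=\begin{bmatrix}A_iD_j\\A_jD_i\end{bmatrix}.
\]
With $\sigma^+_{\min}$ denoting the least positive singular value, set
\[
m_{i,j}=\min\{\sigma^+_{\min}(\Core_{i\setminus j}),\sigma^+_{\min}(\Core_{j\setminus i})\},
\qquad o_{i,j}=\|\Overlap_{i\cap j}\|.
\]
The entries outside the blocks $\mathcal R_i\times\C_i$ form $M_{\mathrm{noise}}$. A column in two or more active sets is a hub.
\end{definition}

\begin{definition}[Certified structure and capacity]\label{def:capacity}
Let $c>0$ and $r\ge1$. The structure is \emph{$(c,r)$-certified} if, for all $i\ne j$,
\[
\rank\Core_{i\setminus j}=\rank A_i\ge r,\qquad o_{i,j}\le c\,m_{i,j}.
\]
For $0<\rho\le1$, the \emph{capacity} $K_c(n,\rho)$ is the largest number of groups in a $(c,\lceil\rho n\rceil)$-certified structure with $n$ columns and any number of rows.
\end{definition}

The equality of ranks says that the margin controls every direction of a group. It is automatic when the exclusive blocks have full row rank. The active sets of a certified structure are distinct, so $K_c(n,\rho)\le2^n$. Throughout, $c$ and $\mu\in(0,1)$ are related by
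\begin{equation}\label{eq:mu}
\mu=\frac{c^2}{2+c^2},\qquad c^2=\frac{2\mu}{1-\mu}.
\end{equation}

\begin{lemma}[Subspace form of the overlap test]\label{lem:pair}
In a $(c,r)$-certified structure, let $V_i$ be an $r$-dimensional subspace of the row space of $A_i$, with orthogonal projection $P_i$. For $i\ne j$, $u\in V_i$ and $v\in V_j$,
\begin{equation}\label{eq:pair}
(1+\mu)\bigl(\|D_ju\|^2+\|D_iv\|^2\bigr)+2(1-\mu)\langle u,v\rangle
\le2\mu\bigl(\|u\|^2+\|v\|^2\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:coherence}
\|D_jP_i\|^2\le\frac{2\mu}{1+\mu},\qquad\|P_iP_j\|\le\mu.
\end{equation}
\end{lemma}

\begin{proof}
Write $u=A_i^\top a$ and $v=A_j^\top b$, with $a$ and $b$ in the ranges of $A_i$ and $A_j$. By the equality of ranks, $A_i$ and $\Core_{i\setminus j}$ have the same range. Hence $\|(\Id-D_j)u\|\ge m_{i,j}\|a\|$, and likewise for $v$. Therefore
\[
\|D_ju+D_iv\|^2\le o_{i,j}^2\bigl(\|a\|^2+\|b\|^2\bigr)
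\le c^2\bigl(\|(\Id-D_j)u\|^2+\|(\Id-D_i)v\|^2\bigr).
\]
Since $u=D_iu$ and $v=D_jv$, we have $\langle D_ju,D_iv\rangle=\langle u,v\rangle$. Expanding and multiplying by $1-\mu$ gives \eqref{eq:pair}.

Taking $v=0$ gives the first bound in \eqref{eq:coherence}. For unit vectors, inserting $\|D_ju\|^2+\|D_iv\|^2\ge2\langle u,v\rangle$ into \eqref{eq:pair} gives $\langle u,v\rangle\le\mu$, which is the second.
\end{proof}

\begin{definition}[Separated family]\label{def:separated}
A \emph{$\mu$-separated family} of rank $r\ge1$ on $n_0$ columns consists of sets $\C_i\subseteq[n_0]$ and subspaces $V_i\subseteq\R^{\C_i}$ of dimension at least $r$ such that
\[
\|D_jv\|^2\le\mu\|v\|^2\qquad(v\in V_i,\ j\ne i).
\]
\end{definition}

\begin{lemma}[Noise-free realization]\label{lem:realize}
A $\mu$-separated family of rank $r$ with $K$ members on $n_0$ columns yields a $(c,r)$-certified structure with $K$ groups and $M_{\mathrm{noise}}=0$. Moreover,
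\[
K_c(n,\rho)\ge K\qquad\text{whenever}\qquad0<\rho\le\frac r{n_0}\Bigl(1-\frac{n_0}n\Bigr).
\]
\end{lemma}

\begin{proof}
Shrink $\C_i$ to the set of coordinates on which $V_i$ does not vanish. This preserves separation. Let the rows of $A_i$ be an orthonormal basis of $V_i$, and stack the $A_i$. The columns of positive energy for group $i$ are exactly $\C_i$, so the top-energy rule selects $\C_i$ and the noise is zero.

Separation gives $A_i(\Id-D_j)A_i^\top\succeq(1-\mu)\Id$. Thus the exclusive blocks have full row rank and $m_{i,j}^2\ge1-\mu$. Also $o_{i,j}^2\le\|A_iD_j\|^2+\|A_jD_i\|^2\le2\mu$, so $o_{i,j}\le c\,m_{i,j}$.

For the last assertion, take the direct sum of $\lfloor n/n_0\rfloor$ copies of the family and append zero columns. Its rank is at least $(n/n_0-1)r$.
\end{proof}

\begin{remark}[Realization by a layer interface]
Every matrix $\widehat M$ with $n$ columns is a source-mode transport $W_{k+1}U_k^{(n)}\Sigma_k^{(n)}$ in the sense of \cite{gsa}, up to column signs and zero rows. Take a positive diagonal $\Sigma$ with strictly decreasing entries, and pad $W_k=\Sigma$ and $W_{k+1}=\widehat M\Sigma^{-1}$ with zeros. Then $n$ is the size of the dominant window, and the truncation error vanishes.
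\end{remark}

\section{The threshold for bounded capacity}

Lemma~\ref{lem:pair} makes the classical bounds for subspace packings available. The next theorem shows that the threshold they give is attained, although the test also constrains the coordinate supports.

\begin{theorem}[Sharp rank threshold]\label{thm:threshold}
The following statements hold.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
\item If $\rho>\mu^2$, then $K_c(n,\rho)\le(1-\mu^2)/(\rho-\mu^2)$. Moreover, $K_c(n,\mu^2)\le n(n+1)$.
\item Let $\mu=1/q$ for an integer $q\ge2$. For fixed $\rho>q^{-2}$ and all large $n$,
\[
K_c(n,\rho)\ge\frac{q-1}{q^2\rho-1}-q.
\]
Moreover, $K_c(n,q^{-2})\ge(1-o(1))\log_qn$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the upper and lower bounds in turn.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.6em]
\item \textbf{Packing bounds.} These are the simplex and orthoplex arguments of \cite{chs}. Put $r=\lceil\rho n\rceil$. By \eqref{eq:coherence}, $\tr(P_iP_j)\le\mu^2r$ for $i\ne j$. Hence
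\[
\frac{(Kr)^2}n\le\tr\Bigl[\Bigl(\sum_iP_i\Bigr)^2\Bigr]\le Kr+K(K-1)\mu^2r,
\]
so $K(\rho-\mu^2)\le1-\mu^2$.

If $\rho=\mu^2$ and $K\ge2$, the symmetric matrices $P_i-(r/n)\Id$ are nonzero and have pairwise inner products at most $\mu^2r-r^2/n\le0$. A Euclidean space of dimension $d$ contains at most $2d$ such vectors, and here $d=n(n+1)/2$.

\item \textbf{A partition design.} Let $K=qa+1$ with $a\ge1$. Let $r$ be the number of partitions of a $qa$-set into $q$ blocks of size $a$, and let $\lambda$ be the number that contain a given block. Double counting gives $qr=\lambda\binom{qa}a$.

The columns are the pairs $(S,l)$ with $S\subseteq[K]$, $|S|=a+1$ and $l\in[\lambda]$. Put $\C_i=\{(S,l):i\in S\}$. For each $S\ni i$, match the $\lambda$ columns $(S,l)$ bijectively with the partitions of $[K]\setminus\{i\}$ that have $S\setminus\{i\}$ as a block. Each partition receives $q$ columns, and these $q$-sets are disjoint. Let $V_i$ be the span of their indicator vectors.

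An index $j\ne i$ lies in exactly one block of each partition, so each $q$-set meets $\C_j$ in exactly one column. Thus $\|D_jv\|^2=\|v\|^2/q$ on $V_i$. The family is $1/q$-separated, and
\[
\frac r{n_0}=\frac{\binom{qa}a}{q\binom{qa+1}{a+1}}=\frac{a+1}{qK}=\frac1{q^2}\Bigl(1+\frac{q-1}K\Bigr).
\]
This ratio exceeds $\rho$ when $K<(q-1)/(q^2\rho-1)$. Take the largest such $K=qa+1$ and apply Lemma~\ref{lem:realize}. If there is none, the asserted bound is at most $1$ and is trivial.

Finally, $n_0\le q^2r\le q^{K+1}$. Lemma~\ref{lem:realize} therefore applies with $\rho=q^{-2}$ as soon as $n\ge(K+1)q^{K+1}$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Induced matchings]
Suppose a graph is a union of edge-disjoint induced matchings. Let $\C_i$ be the vertex set of the $i$th matching, and let $V_i$ be spanned by the vectors $e_x+e_y$ over its edges. No such edge lies inside another $\C_j$, so the family is $1/2$-separated. For $q=2$ the threshold $q^{-2}$ is the threshold $1/4$ of \cite{fhs}, and the design above is their Kneser graph.
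\end{remark}

\section{Superpolynomial capacity below the threshold}

In a design, each group uses its own pairs of columns, which limits the number of groups to $O(n)$. We now let many groups use the same pairs with independent random weights.

Group $i$ will label the points of a set $\Omega$ by the value of a function $\phi_i$. It needs isometries that change its own label and almost preserve the label of every other group. We obtain them from Gaussian matrices supported on the steps of a random walk. Labeling by inner products with nearly orthogonal vectors is the idea of Fischer et al.\ \cite{fischer}. The set $\Omega$ is the short code of Barak et al.\ \cite{short}, and the walk is a variant of theirs.

\subsection{Basis covers}

\begin{definition}[Basis cover]\label{def:cover}
A \emph{basis cover} consists of unit vectors $g_1,\dots,g_N\in\R^h$ and sets $T_1,\dots,T_b\subseteq[N]$, with repetitions allowed in both lists. Each $(g_\alpha)_{\alpha\in T_t}$ must be an orthonormal basis, and every $\alpha$ must lie in the same number $a\ge1$ of the sets. The \emph{redundancy} is $q=b/a$.
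\end{definition}

Summing over the bases gives
\begin{equation}\label{eq:tight}
\sum_{\alpha=1}^Ng_\alpha g_\alpha^\top=q\,\Id,\qquad N=qh.
\end{equation}

\begin{lemma}[Available redundancies]\label{lem:covers}
Every positive integer and every half-integer at least $9/2$ is the redundancy of a basis cover.
\end{lemma}

\begin{proof}
A single basis has redundancy $1$. The Kochen--Specker set of \cite{cabello} consists of $18$ vectors in $\R^4$ forming $9$ orthogonal bases, with each vector in exactly two. It has redundancy $9/2$. Appending a basis with new indices, listed $a$ times, raises the redundancy by $1$.
\end{proof}

\subsection{A small walk with many Gaussian observables}

\begin{lemma}[Pairwise Gaussian steps from every point]\label{lem:walk}
Fix an integer $w\ge2$ and put $\theta=1-2^{1-w}$. For integers $k\ge4$ and $L=2^\ell\ge4k^2$, let $K=\lfloor e^{L/(4k^2)}\rfloor$. There are a finite set $\Omega$, a symmetric stochastic matrix $\pi$ on $\Omega$, and functions $\phi_1,\dots,\phi_K:\Omega\to\R$ with the following properties.
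\begin{enumerate}[label=(W\arabic*),leftmargin=2.8em]
\item $\log_2|\Omega|\le\min\{L,(\ell+1)^{wk}\}$ and $\max\pi\le48(1-\theta)^{-4}L^{-2}$.
\item For uniform $x\in\Omega$, the law of $\phi_i(x)$ tends to $N(0,1)$.
\item For fixed $x\in\Omega$, $i\ne j$ and $y\sim\pi(x,\cdot)$, the law of
\[
(1-\theta^2)^{-1/2}\bigl(\phi_i(y)-\theta\phi_i(x),\ \phi_j(y)-\theta\phi_j(x)\bigr)
\]
tends to $N(0,\Id_2)$.
\end{enumerate}
The limits are taken as $k\to\infty$ in the bounded-Lipschitz metric, uniformly in $L,x,i,j$.
\end{lemma}

\begin{proof}
Let $\Omega\subseteq\{\pm1\}^L$ consist of the vectors $((-1)^{f(\omega)})_{\omega\in\F_2^\ell}$, where $f$ is a polynomial over $\F_2$ of degree at most $wk$. It is a group under coordinatewise multiplication, and counting monomials bounds its size as stated. Put $z=(-1)^{f_1\cdots f_w}$ for independent uniform polynomials $f_1,\dots,f_w$ of degree at most $k$. Set $\pi(x,y)=\Prob(z=xy)$.

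Given $k$ distinct points, a product of $k-1$ affine functions can be made to equal $1$ at any chosen one and $0$ at the rest. Thus the values of a uniform polynomial of degree at most $k$, or at most $wk$, are $k$-wise independent and unbiased. Consequently the coordinates of a uniform $x$ are $k$-wise independent with mean $0$, and those of $z$ are $k$-wise independent with mean $\theta$.

If $z=z^0$, then $\sum_\omega z^0_\omega(z_\omega-\theta)\ge(1-\theta)L$. For fixed $z^0$, this sum has fourth moment at most $48L^2$. Markov's inequality completes (W1).

By Hoeffding's inequality, two random sign vectors have inner product exceeding $L/k$ in absolute value with probability at most $2e^{-L/(2k^2)}$. A union bound gives $u_1,\dots,u_K\in\{\pm1\}^L$ with $|\langle u_i,u_j\rangle|\le L/k$ for $i\ne j$. Put $\phi_i(x)=\langle u_i,x\rangle/\sqrt L$. With $y=xz$, the vector in (W3) is
\[
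\sum_\omega\frac{x_\omega(z_\omega-\theta)}{\sqrt{L(1-\theta^2)}}\,\bigl(u_i(\omega),u_j(\omega)\bigr).
\]
Its moments of order at most $k$ are those of a sum of independent terms. Since $x_\omega^2=1$, its covariance is within $1/k$ of $\Id_2$ for every $x$. The cumulants of order $s\ge3$ of the independent sum are $O_{s,\theta}(L^{1-s/2})$.

Along any sequence of parameters with $k\to\infty$, every moment therefore tends to the Gaussian moment, and the laws converge weakly. As the sequence is arbitrary, the convergence is uniform. The same argument proves (W2).
\end{proof}

\begin{lemma}[Gaussian matrices with a variance profile]\label{lem:gauss}
Let $X$ have independent centered Gaussian entries with variances $S(y,x)\le v_*$.
\begin{enumerate}[label=(G\arabic*),leftmargin=2.6em]
\item If $X$ has at most $d$ columns and all row and column sums of $S$ are at most $v$, then for $t>0$,
\[
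\Prob\bigl(\|X\|>3\sqrt v+12\sqrt{v_*\log d}+t\bigr)\le e^{-t^2/(2v_*)}.
\]
\item For every $\delta>0$ there are $s_0,\xi>0$ with the following property. If $v_*\le\xi$ and all row and column sums of $S$ lie in $[1-\xi,1+\xi]$, then the expected fraction of eigenvalues of $X^\top X$ in $[0,s_0]$ is at most $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem~3.1 of Bandeira and van Handel \cite{bvh}, with $\varepsilon=1/2$, gives $\E\|X\|\le3\sqrt v+12\sqrt{v_*\log d}$. The norm is a $\sqrt{v_*}$-Lipschitz function of the underlying standard Gaussians, so Gaussian concentration gives (G1).

For (G2), we use the usual moment computation as $\xi\to0$. Expand $\E\tr[(X^\top X)^m]$ over closed walks of length $2m$ that start at a column and use each edge an even number of times. Group the walks by shape.

A shape with $d+1$ vertices has a spanning tree with $d\le m$ edges. Bound all variance factors by $v_*$, except one for each tree edge, and sum from the leaves inward. The contribution per starting column is $O_m(\xi^{m-d})$. The shapes with $d=m$ are the rooted plane trees with $m$ edges. Each contributes between $(1-\xi-m\xi)^m$ and $(1+\xi)^m$ per starting column, where $m\xi$ accounts for distinctness of the vertices.

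The moments of the expected spectral distribution thus tend to the Catalan numbers. These determine the Marchenko--Pastur law on $[0,4]$, which has no atom at $0$. Choose $s_0$ so that this law gives $[0,s_0]$ mass less than $\delta$, and then take $\xi$ small.
\end{proof}

\subsection{Construction of the channel groups}

\begin{theorem}[Superpolynomial capacity]\label{thm:lower}
Let $q$ be the redundancy of a basis cover, and suppose $\sqrt\rho<1/q<\mu$. Then there is $\beta>0$ such that, for all large $n$,
\[
\log K_c(n,\rho)\ge\exp\bigl((\log n)^\beta\bigr).
\]
The structures can be chosen with $M_{\mathrm{noise}}=0$.
\end{theorem}

\begin{proof}
Fix the basis cover and a number $\delta\in(0,1)$ with
\[
(1+N\delta)/q\le\mu,\qquad(1-\delta)^4/q^2\ge\rho.
\]
We build a $\mu$-separated family in five steps. Write $[X,Y]=XY-YX$, and let $Z$ be a standard Gaussian variable.

\begin{enumerate}[label=(S\arabic*),leftmargin=2.6em]
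\item \textbf{Choice of constants.} Take disjoint compact intervals $I_1,\dots,I_b$, each of standard Gaussian measure $(1-\delta)/b$. Put
\[
J_\alpha=\bigcup_{t:\,\alpha\in T_t}I_t.
\]
Every $J_\alpha$ has Gaussian measure $\gamma=(1-\delta)/q$. If $\alpha\ne\alpha'$ and $\langle g_\alpha,g_{\alpha'}\rangle\ne0$, then no $T_t$ contains both indices, so $J_\alpha\cap J_{\alpha'}=\varnothing$. Let $\psi_\alpha:\R\to[0,1]$ be Lipschitz and compactly supported, equal to $1$ on $J_\alpha$ and to $0$ on the remaining intervals.

Take $s_0$ from (G2) for the tolerance $\delta/(4N)$, and put $f(s)=\max\{s,s_0\}^{-1/2}$. There is $\eta\in(0,1/2)$ such that, for square matrices of any size with $\|G\|\le4$, $\Psi=\Psi^\top$ and $\|\Psi\|\le1$,
\begin{equation}\label{eq:calculus}
\|[\Psi,G]\|\le5\eta\quad\Longrightarrow\quad\|[\Psi,Gf(G^\top G)]\|\le\delta/2.
\end{equation}
Indeed, replacing $f$ by a polynomial within $\delta/32$ on $[0,16]$ changes the commutator by at most $\delta/4$. For that polynomial, the Leibniz rule bounds the commutator by a constant times $\|[\Psi,G]\|$.

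Next choose $w$ so large that $\theta=1-2^{1-w}$ satisfies
\begin{equation}\label{eq:smallstep}
\E\bigl(\psi_\alpha(\theta s+\sqrt{1-\theta^2}\,Z)-\psi_\alpha(s)\bigr)^2\le\eta^2
\qquad(s\in\R,\ \alpha\in[N]).
\end{equation}
This is possible because each $\psi_\alpha$ is Lipschitz with compact support. Apply Lemma~\ref{lem:walk} with this $w$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $L$ and in all points and indices.

\item \textbf{Variance profiles.} Let $\kappa(s,\cdot)$ be the density of $\theta s+\sqrt{1-\theta^2}\,Z$ with respect to the standard Gaussian measure. This is the Mehler kernel, which is smooth, positive and symmetric. Put $\Omega_{i,\alpha}=\{x:\phi_i(x)\in J_\alpha\}$, and define
\[
S_{i,\alpha}(y,x)=\frac{\pi(x,y)}{\gamma\,\kappa(\phi_i(x),\phi_i(y))}
\qquad(y\in\Omega_{i,\alpha},\ x\in\Omega_{i,1}),
\]
with all other entries zero. Since $\kappa$ is bounded below on compact sets, (W1) gives $\max S_{i,\alpha}=O(L^{-2})$.

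For every $x\in\Omega_{i,1}$, $j\ne i$ and $\alpha'\in[N]$, we claim that
\begin{align}
\sum_yS_{i,\alpha}(y,x)&=1+o(1),\label{eq:sum1}\\
\sum_yS_{i,\alpha}(y,x)\bigl(\psi_{\alpha'}(\phi_j(y))-\psi_{\alpha'}(\phi_j(x))\bigr)^2&\le\eta^2+o(1).\label{eq:sum2}
\end{align}
Both sums are expectations of functions of the vector in (W3). Each function is a uniformly bounded, uniformly Lipschitz function multiplied by the indicator of at most $b$ intervals in the first coordinate. The limit law has bounded marginal densities. Approximating the indicator from above and below therefore lets us replace the vector by a standard Gaussian pair, with error $o(1)$.

For a Gaussian pair, the factor $1/\kappa$ cancels the density of the first coordinate, so the first expectation is $\Prob(Z\in J_\alpha)/\gamma=1$. The second expectation factors by independence and is at most $\eta^2$ by \eqref{eq:smallstep}. This proves the claim. As $\pi$ and $\kappa$ are symmetric, the same estimates hold for the sums over $x$ at every fixed $y\in\Omega_{i,\alpha}$.

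\item \textbf{Isometries that preserve the other labels.} Let $G_{i,\alpha}$ be an $\Omega\times\Omega$ matrix with independent centered Gaussian entries of variances $S_{i,\alpha}$. Put $\Psi_{j,\alpha'}=\diag(\psi_{\alpha'}(\phi_j(x)))_{x\in\Omega}$. The commutator $[\Psi_{j,\alpha'},G_{i,\alpha}]$ also has independent Gaussian entries, and \eqref{eq:sum2} bounds its variance sums.

Apply (G1) with $t=\eta$, $v_*=O(L^{-2})$ and $\log|\Omega|\le L$. For large $k$, each inequality
\begin{equation}\label{eq:good}
\|G_{i,\alpha}\|\le4,\qquad\|[\Psi_{j,\alpha'},G_{i,\alpha}]\|\le5\eta\quad(j\ne i)
\end{equation}
fails with probability at most $e^{-c_0L^2}$, where $c_0>0$ does not depend on $k$ or $L$. For fixed $i$ there are at most $N^2K\le N^2e^L$ inequalities, so all hold with probability $1-o(1)$.

By \eqref{eq:sum1}, (G2) applies to the $\Omega_{i,\alpha}\times\Omega_{i,1}$ block of $G_{i,\alpha}$. Consider the $N$ operators $G_{i,\alpha}^\top G_{i,\alpha}$ on $\R^{\Omega_{i,1}}$. By Markov's inequality, with probability at least $3/4$ they have at most $\delta|\Omega_{i,1}|$ eigenvalues in $[0,s_0]$ altogether. By (W2), $|\Omega_{i,1}|\ge(1-\delta)\gamma|\Omega|$ for large $k$.

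Fix $k$ large enough for all these estimates; it does not depend on $L$. For each $i$, choose matrices satisfying \eqref{eq:good} and the eigenvalue count, and set
\[
B_{i,\alpha}=G_{i,\alpha}f(G_{i,\alpha}^\top G_{i,\alpha}).
\]
This is a contraction with range in $\R^{\Omega_{i,\alpha}}$. Let $H_i$ be the intersection over $\alpha$ of the spectral subspaces of $G_{i,\alpha}^\top G_{i,\alpha}$ for $(s_0,\infty)$. Then
\begin{equation}\label{eq:H}
\dim H_i\ge(1-\delta)^3|\Omega|/q,\qquad B_{i,\alpha}^\top B_{i,\alpha}v=v\quad(v\in H_i).
\end{equation}
By \eqref{eq:calculus} and the Leibniz rule,
\begin{equation}\label{eq:BB}
\|[\Psi_{j,\alpha},B_{i,\alpha}B_{i,\alpha'}^\top]\|\le\delta\qquad(j\ne i).
\end{equation}

\item \textbf{Assembly of the groups.} The column set is $\Omega\times[N]$, of size $n_0=N|\Omega|$. Put $\C_i=\{(y,\alpha):y\in\Omega_{i,\alpha}\}$. Let $F_i:\R^\Omega\otimes\R^h\to\R^{\Omega\times[N]}$ have $\alpha$th block $q^{-1/2}B_{i,\alpha}\otimes g_\alpha^\top$. By \eqref{eq:tight} and \eqref{eq:H}, it is isometric on $H_i\otimes\R^h$. The image $V_i$ of this subspace is supported on $\C_i$, and
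\[
\frac{\dim V_i}{n_0}\ge\frac{(1-\delta)^3h}{qN}=\frac{(1-\delta)^3}{q^2}.
\]

Let $j\ne i$, and let $E_{j,\alpha}$ be the coordinate projection onto $\Omega_{j,\alpha}$. The $(\alpha,\alpha')$ block of $D_jF_iF_i^\top D_j$ is
\[
q^{-1}\langle g_\alpha,g_{\alpha'}\rangle\,E_{j,\alpha}B_{i,\alpha}B_{i,\alpha'}^\top E_{j,\alpha'}.
\]
Diagonal blocks have norm at most $1/q$. For a nonzero off-diagonal block, $J_\alpha$ and $J_{\alpha'}$ are disjoint. Then $E_{j,\alpha}\Psi_{j,\alpha}=E_{j,\alpha}$ and $\Psi_{j,\alpha}E_{j,\alpha'}=0$, so
\[
E_{j,\alpha}B_{i,\alpha}B_{i,\alpha'}^\top E_{j,\alpha'}
=E_{j,\alpha}[\Psi_{j,\alpha},B_{i,\alpha}B_{i,\alpha'}^\top]E_{j,\alpha'}.
\]
By \eqref{eq:BB}, the block has norm at most $\delta/q$. Hence $\|D_jF_i\|^2\le(1+N\delta)/q\le\mu$, and the family is $\mu$-separated.

\item \textbf{Number of groups.} Given a large $n$, let $\ell$ be maximal with $N2^{(\ell+1)^{wk}}\le\delta n$. Then $n_0\le\delta n$ by (W1), and $\ell\ge\frac12(\log n)^{1/(wk)}$. Lemma~\ref{lem:realize} gives
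\[
\log K_c(n,\rho)\ge\log\bigl\lfloor e^{2^\ell/(4k^2)}\bigr\rfloor\ge\exp\bigl((\log n)^{1/(2wk)}\bigr)
\]
for all large $n$.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}[Large packings near the Welch bound]\label{cor:packing}
Fix an integer $q\ge2$ and $\delta\in(0,1)$. There is $\beta>0$ such that, for all large $n$, the space $\R^n$ contains at least $\exp\exp((\log n)^\beta)$ subspaces of a common dimension $r\ge(1-\delta)n/q^2$ with
\[
\max_{i\ne j}\|P_iP_j\|\le(1+\delta)\sqrt{r/n}.
\]
\end{corollary}

\begin{proof}
Choose $\rho\ge(1-\delta)/q^2$ and $\mu$ with $\sqrt\rho<1/q<\mu\le(1+\delta)\sqrt\rho$. Apply Theorem~\ref{thm:lower} and then \eqref{eq:coherence}.
\end{proof}

\section{Entropy of active supports and subexponential capacity}

Exponential growth requires a substantially smaller rank than superpolynomial growth. The reason is that a very large collection of active sets contains subcollections which, seen from a single column, overlap at least as much as independent sets do.

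We first reweight the groups so that conditioning on a small amount of information changes few column frequencies. This step is in the spirit of correlation rounding and low-entropy decompositions \cite{brs,eldan}. Sorting the members of a family by a short fingerprint also appears in the upper bounds of \cite{fhs}.

For a probability vector $\nu$ on $[K]$, write $p_\nu(y)=\nu\{i:y\in\C_i\}$.

\begin{lemma}[A weighting stable under conditioning]\label{lem:weight}
Let $\C_1,\dots,\C_K\subseteq[n]$ and $\Lambda>0$. There is a positive probability vector $\nu$ with $\|\nu\|_\infty\le e^{2n/\Lambda}/K$ such that, for every nonempty $Q\subseteq[K]$ and $\nu'=\nu(\cdot\mid Q)$,
\[
\|p_{\nu'}-p_\nu\|^2\le\Lambda\log\frac1{\nu(Q)}.
\]
\end{lemma}

\begin{proof}
Let $\nu$ maximize $\Phi(\nu)=\|p_\nu\|^2-\Lambda\sum_i\nu(i)\log\nu(i)$. The entropy has infinite inward slope at the boundary of the simplex, so $\nu$ is positive. By stationarity, the quantity
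\[
2\langle p_\nu,\mathbf 1_{\C_i}\rangle-\Lambda\log\nu(i)
\]
does not depend on $i$. The inner product lies in $[0,n]$, which gives the bound on $\|\nu\|_\infty$. Stationarity also gives $2\langle p_\nu,p_{\nu'}-p_\nu\rangle=\Lambda\sum_i(\nu'(i)-\nu(i))\log\nu(i)$. Therefore
\[
0\ge\Phi(\nu')-\Phi(\nu)=\|p_{\nu'}-p_\nu\|^2-\Lambda\sum_i\nu'(i)\log\frac{\nu'(i)}{\nu(i)}.
\]
The last sum equals $\log(1/\nu(Q))$.
\end{proof}

\begin{theorem}[Subexponential capacity]\label{thm:upper}
Let $k\ge2$ be an integer, and suppose
\[
\rho>\frac k{k-1}\cdot\frac{\mu^2}{2(1-\mu)}.
\]
Then $\log K_c(n,\rho)\le3n^{1-1/k}(\log n)^2$ for all large $n$.
\end{theorem}

\begin{proof}
Suppose that the bound fails for arbitrarily large $n$, and take a certified structure with $K=K_c(n,\rho)$ groups. Put $r=\lceil\rho n\rceil$, and take the projections $P_i$ of Lemma~\ref{lem:pair}. Set $B=n^{1/k}$, apply Lemma~\ref{lem:weight} with $\Lambda=B/(\log n)^2$, and write
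\[
p=p_\nu,\qquad t_i(x)=P_i(x,x),\qquad\bar t(x)=\E_{i\sim\nu}t_i(x).
\]
We have $\sum_yP_i(x,y)^2=t_i(x)\le1$ and $\sum_x\bar t(x)=r$. Also $P_i(x,y)=0$ unless $x,y\in\C_i$. Columns with $p(x)=0$ contribute nothing and are omitted. All $o(1)$ terms are uniform in $x$.

\begin{enumerate}[label=(U\arabic*),leftmargin=2.6em]
\item \textbf{The test at one column.} Let $\nu'$ be a probability vector on $\{i:x\in\C_i\}$, with expectation $\E'$. Apply \eqref{eq:pair} to $u=P_ie_x$ and $v=P_je_x$ for independent $i,j\sim\nu'$. The event $i=j$ has probability at most $\|\nu'\|_\infty$, and on it the left side is at most $4$. Averaging and dividing by $2$ gives
\[
(1+\mu)\,\E'\sum_yP_i(x,y)^2p_{\nu'}(y)+(1-\mu)\|\E'P_ie_x\|^2
\le2\mu\,\E't_i(x)+2\|\nu'\|_\infty.
\]
The term $y=x$ of the first expectation is $\E'[t_i(x)^2]\ge(\E't_i(x))^2$. The $x$th coordinate of $\E'P_ie_x$ is $\E't_i(x)$. Hence
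\begin{equation}\label{eq:local}
2(\E't_i(x))^2+(1+\mu)\,\E'\sum_{y\ne x}P_i(x,y)^2p_{\nu'}(y)
\le2\mu\,\E't_i(x)+2\|\nu'\|_\infty.
\end{equation}

\item \textbf{Conditioning on the heavy entries.} Fix $x$ and $s\in\{0,\dots,k-1\}$. Call an entry $P_i(x,y)$ \emph{heavy} if its square exceeds $B^{-s}$, \emph{light} if its square is at most $B^{-s-1}$, and \emph{$s$-medium} otherwise.

Partition $\{i:x\in\C_i\}$ into cells according to the set of heavy positions $y$. That set has fewer than $B^s$ elements, so there are at most $(n+1)^{B^s}$ cells. The cells of $\nu$-mass below $n^{-3B^s}$ have total mass at most $1/n$.

Let $Q$ be any other cell, and put $\nu'=\nu(\cdot\mid Q)$. Lemma~\ref{lem:weight} and the assumed size of $K$ give
\[
\|p_{\nu'}-p\|^2\le\frac{3B^{s+1}}{\log n},\qquad
\|\nu'\|_\infty\le\frac{\exp\bigl(n^{1-1/k}(3\log n+2(\log n)^2)\bigr)}K=o(1).
\]
We now replace $p_{\nu'}$ by $p$ in \eqref{eq:local}. A heavy position belongs to the active set of every group in $Q$, so there $p_{\nu'}(y)=1\ge p(y)$. Over the light positions, $\sum_yP_i(x,y)^4\le B^{-s-1}$. By Cauchy--Schwarz, the replacement changes their sum by at most $\sqrt{3/\log n}$. The medium terms are nonnegative, and we discard them.

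Multiply the resulting inequality by $\nu(Q)$ and sum over all cells. Its left side is always at most $4$, so including the small cells costs $O(1/n)$. Cauchy--Schwarz gives $\sum_Q\nu(Q)(\E[t_i(x)\mid Q])^2\ge\bar t(x)^2/p(x)$. We obtain
\begin{equation}\label{eq:cells}
\frac{2\bar t(x)^2}{p(x)}+(1+\mu)\,\E_{i\sim\nu}\sum_{\substack{y\ne x\\\text{not $s$-medium}}}P_i(x,y)^2p(y)
\le2\mu\bar t(x)+o(1).
\end{equation}

\item \textbf{Averaging over scales and columns.} An entry is $s$-medium for at most one $s$. Averaging \eqref{eq:cells} over $s$ therefore restores the full sum over $y\ne x$, with a factor $1-1/k$. Now sum over $x$. By symmetry of $P_i$,
\[
\sum_{x\ne y}P_i(x,y)^2=t_i(y)(1-t_i(y)).
\]
Suppose that $y$ is a hub. For each $i$, choose $j\ne i$ with $y\in\C_j$. Then \eqref{eq:coherence} gives $t_i(y)\le\|D_jP_i\|^2\le2\mu/(1+\mu)$, and hence $(1+\mu)(1-t_i(y))\ge1-\mu$. If $y$ is not a hub, then $p(y)\le\|\nu\|_\infty=o(1)$. With $\zeta=(1-1/k)(1-\mu)$, it follows that
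\[
\sum_x\Bigl(\frac{2\bar t(x)^2}{p(x)}+\zeta\,\bar t(x)p(x)\Bigr)\le2\mu r+o(n).
\]
Each summand is at least $2\sqrt{2\zeta}\,\bar t(x)^{3/2}$, and convexity gives $\sum_x\bar t(x)^{3/2}\ge r\sqrt\rho$. Divide by $2r$ and let $n\to\infty$. The result is $2\zeta\rho\le\mu^2$, contrary to the hypothesis.\qedhere
\end{enumerate}
\end{proof}

For comparison, a routine random construction shows that exponential growth does occur at a smaller proportional rank.

\begin{proposition}[Exponential capacity at small rank]\label{prop:exp}
If
\[
\sqrt\rho<\frac{\sqrt{1+c^2}-1}{2(\sqrt2+c)},
\]
then $\log K_c(n,\rho)=\Theta(n)$, and the lower bound holds with $M_{\mathrm{noise}}=0$.
\end{proposition}

\begin{proof}
The maximum of $c\sqrt{p(1-p)}-p$ over $p\in(0,1)$ is $(\sqrt{1+c^2}-1)/2$. We may therefore choose $p$ and $\delta>0$ with
\[
\sqrt{2\rho}+p+\delta<c\bigl(\sqrt{p(1-p)}-\sqrt\rho-\delta\bigr).
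\]
Put each column in each $\C_i$ independently with probability $p$. Give group $i$ exactly $\lceil\rho n\rceil$ rows, with independent standard Gaussian entries on $\C_i$ and zeros elsewhere.

For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Combine this with Hoeffding's inequality for $|\C_i\cap\C_j|$ and $|\C_i\setminus\C_j|$. Except with probability exponentially small in $n$, a given pair has exclusive blocks of full row rank and satisfies
\[
o_{i,j}\le(\sqrt{2\rho}+p+\delta)\sqrt n,\qquad
m_{i,j}\ge\bigl(\sqrt{p(1-p)}-\sqrt\rho-\delta\bigr)\sqrt n.
\]
A union bound allows exponentially many groups. The upper bound is $K_c(n,\rho)\le2^n$.
\end{proof}

\section{Capacity phases of the one-third threshold}

We now specialize the preceding results to the constant used in \cite{gsa}.

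\begin{theorem}[Phases at one third]\label{thm:phases}
Fix $\rho$ and write $K=K_{1/3}(n,\rho)$. The following hold for all large $n$, with $\beta=\beta(\rho)>0$.
\begin{enumerate}[label=(P\arabic*),leftmargin=2.6em]
\item \textbf{Bounded phase.} If $\rho>1/361$, then
\[
\frac{18}{361\rho-1}-19\le K\le\frac{360}{361\rho-1}.
\]
\item \textbf{Critical rank.} If $\rho=1/361$, then $(1-o(1))\log_{19}n\le K\le n(n+1)$.
\item \textbf{Intermediate phase.} If $\rho<4/1521$, then $\log K\ge\exp((\log n)^\beta)$. If $\rho>1/684$, then $\log K\le n^{1-\beta}$.
\item \textbf{Exponential phase.} If $\rho\le1/4200$, then $\beta n\le\log K\le n\log2$.
\end{enumerate}
The lower bounds in (P3) and (P4) are achieved with zero noise and an overlap constant strictly below $1/3$.
\end{theorem}

\begin{proof}
Here $\mu=1/19$, so (P1) and (P2) are Theorem~\ref{thm:threshold} with $q=19$.

Lemma~\ref{lem:covers} supplies a basis cover of redundancy $39/2$. Theorem~\ref{thm:lower} then gives the lower bound in (P3) for any coherence in $(2/39,1/19)$, which corresponds to an overlap constant below $1/3$. At $\mu=1/19$ we have $\mu^2/(2-2\mu)=1/684$, so Theorem~\ref{thm:upper} with $k$ large gives the upper bound.

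Finally, the right side of the hypothesis of Proposition~\ref{prop:exp} exceeds $0.01547$ at $c=1/3$, whereas $4200^{-1/2}<0.01544$. The hypothesis persists for slightly smaller $c$, which proves (P4).
\end{proof}

\begin{remark}[Contact between the phases]
Let $q\ge2$ be an integer and $c_q=\sqrt{2/(q-1)}$. The capacity is bounded when $c\le c_q$ and $\rho>q^{-2}$. It exceeds every quasi-polynomial when $c>c_q$ and $\rho<q^{-2}$. The two phases thus meet at every point $(c_q,q^{-2})$, including $(1/3,1/361)$ and $(1/4,1/1089)$.
\end{remark}

\begin{remark}[Deep-learning interpretation]
For groups of large rank, the test comes close to enforcing the count given by disjoint modules. A window of $1024$ modes holds $64$ disjoint groups of rank $16$, and by (P1) it holds at most $77$ certified ones.

In the intermediate phase the test has no such consequence. At most $n$ groups can own a dedicated column, so almost all groups live entirely on hubs, although every pair passes and the noise is zero. These constructions need at least $K\rho n$ output channels and very large $n$. They describe what the certificate permits, and make no claim about trained networks.
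\end{remark}

\section{Conclusion}

The closed one-third test bounds the number of channel groups independently of the window size exactly when each group carries a fixed fraction greater than $1/361$ of the window. A little below that rank, its capacity exceeds every quasi-polynomial and is still subexponential. The lower bound uses random weights on a short-code walk, and the upper bound tests the groups at one column after conditioning their supports.

Three points remain undetermined. At $c=1/3$, our lower bound for $4/1521\le\rho<1/361$ is only logarithmic, and it uses equality in the test. For the strict test, the threshold is therefore located only in $[4/1521,1/361]$; basis covers with redundancies decreasing to $19$ would close this interval. The onset of exponential growth is located only between $1/4200$ and $1/684$. Within the intermediate phase, we do not know whether $\log K$ can grow as a positive power of $n$.

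\end{document}
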